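# Classical and Bayesian Asymptotics for Elliptic State Space SDEs at the Threshold of Stochastic Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a diffusion, in any dimension, with an equilibrium at the origin, elliptic multiplicative noise and a superlinear restoring drift. It is observed on $[0,T]$ through a non-constant sensor in white noise. If its Lyapunov exponent $\lambda$ is negative, its drift cannot be estimated consistently. We develop the likelihood theory at the threshold $\lambda=0$. There the process spends only a time of order $\sqrt T$ away from equilibrium, yet the information about $\lambda$ grows linearly in $T$.

The local experiments for the drift have a universal limit: one observes the maximum of a Brownian motion with unknown drift, and the time of that maximum. For a scalar state, exactly the fraction $\pi/4$ of the complete-data information on the drift survives, at every fixed noise level. We also give model-free tests of stability that come arbitrarily close to the optimal asymptotic power at a prescribed local alternative.

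Suppose further that the drift has one unknown parameter, that $\lambda$ has a single simple zero, and that the sensor has a known gain or a nonzero value at equilibrium. We then find the limits of the posterior distribution and of the maximum likelihood estimator. Neither is normal, and the limit law of the estimator has no finite mean. Normality returns when a growing number of independent copies is observed.

## 1. Introduction

A state space stochastic differential equation (SDE) describes a hidden diffusion $X$ and a noisy record $Y$ of it. The basic statistical questions are whether a long record determines the parameters, at what rate, and with what limit laws for the posterior distribution and the maximum likelihood estimator (MLE).

The general answers in the literature assume that the hidden process is positive recurrent. In discrete time see Bickel, Ritov and Rydén (1998) and Douc, Moulines, Olsson and van Handel (2011). In continuous time, Chigansky (2009) treats finite chains in white noise. Ekren and Nadtochiy (2024) prove consistency of the MLE for hidden diffusions on a torus, and Cheng (2026) proves local asymptotic normality for ergodic hidden switching diffusions.

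Maitra and Bhattacharya (2015) raised these questions for a different class. Their latent coefficients vanish at the origin, the ratio of drift to noise stays of order one there, and the latent process is assumed to tend to the origin almost surely. Such models describe populations that may die out and oscillations that may be damped. Their behaviour is governed by the Lyapunov exponent $\lambda$ of the linearized equation (Khasminskii, 1967; Baxendale, 1994). Since $\lambda$ depends on the unknown drift, stability is itself something to be inferred.

On the stable side the answer is negative and elementary (Corollary 6 below). The real difficulty lies at $\lambda=0$, where stability has to be decided. The latent process is then null recurrent, with bursts separated by very long quiet periods (Heagy, Platt and Hammel, 1994). Null recurrent and critical diffusions have been studied under complete observation, for instance by Höpfner and Kutoyants (2003) and Ben Alaya and Kebaier (2012). Costa et al. (2026) study the distance to instability of a stationary linear process. We know of no earlier likelihood theory for a nonlinear hidden diffusion at its stability threshold.

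This article supplies one. We show that, to first order, a noisy record carries exactly two numbers about the latent drift: the total amount of bursting, and the time of the last burst. There are two obstacles.

First, the bursts are barely visible. The integrated signal and the integrated noise both have order $\sqrt T$. This is the borderline case of the detection problem of Harris and Keane (1997) and Levin, Pemantle and Peres (2001), and of the disordered pinning model. We borrow from Giacomin, Lacoin and Toninelli (2010) the idea of a quadratic form with kernel $|k-l|^{-1/2}$. We apply it to a nonlinear transform of the data, and a covering argument shows that it locates the bursts for any non-constant sensor.

Second, one must prove that the record contains nothing else. In dimension greater than one, the complete-data score has a component of full order that builds up in the quiet periods. It could conceivably leak into the data through the exact times and directions of the returns. A coupling argument rules this out.

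As in Le Cam and Yang (1988), we treat the likelihood ratio as a conditional expectation of the complete-data ratio. No filter stability is needed, and no result of Maitra and Bhattacharya is used.

Section 2 introduces the model, Section 3 states the results, and Section 4 lists the assumptions. Section 5 approximates the likelihood. Section 6 treats the posterior and the MLE, Section 7 the tests, and Section 8 systems of independent SDEs. Section 9 discusses the scope of the results. Four technical lemmas are proved in the supplement.

## 2. The state space SDE

### 2.1 True and postulated models

Let $E=\mathbb R^d\setminus\{0\}$ if $d\ge2$, and $E=(0,\infty)$ if $d=1$. The model is

$$dY(t)=\phi_Y\,b_Y(X(t))\,dt+dW_Y(t),\qquad Y(0)=0,\tag{2.1}$$

$$dX(t)=b(X(t),\phi_X)\,dt+\sigma(X(t))\,dW_X(t),\qquad X(0)=x_0\in E,\tag{2.2}$$

where $b(x,\phi)=b_0(x)+b_X(x)\phi$ and $b_X(x)$ is a $d\times p$ matrix. The process $Y$ is scalar, the Wiener processes are independent, and $x_0$ is known. Any known noise level can be absorbed into $b_Y$. Write $a=\sigma\sigma^\top$.

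The parameter $\theta=(\phi_X,\phi_Y)$ lies in $\Theta=\Theta_X\times\Theta_Y$. Here $\Theta_X$ is a compact box and $\Theta_Y$ is a compact interval not containing zero. The true value $\theta_0=(\phi_{X,0},\phi_{Y,0})$ is interior. We allow $\phi_Y$ to be known, in which case its coordinate is deleted from all formulas.

The data generate $\mathcal Y_T=\sigma(Y(t):t\le T)$, and $T\to\infty$ through the integers. Let $L_T(\theta)$ be their likelihood, and put

$$Z_T(h)=L_T(\theta_0+h/\sqrt T)/L_T(\theta_0),\qquad h=(u,w)\in\mathbb R^p\times\mathbb R .$$

Probabilities without a parameter subscript refer to $\theta_0$. The positive constants $c,C$ may change from line to line, but do not depend on $T$ or $\theta$.

### 2.2 The Lyapunov exponent

A bar denotes linearization at the origin, and $\bar a=\bar\sigma\bar\sigma^\top$. Let $\mathcal L_\phi$ be the generator of (2.2) and $\bar{\mathcal L}_\phi$ that of its linearization. Under the conditions of Section 4, the direction of the linearized process is an elliptic diffusion on $\{x\in E:|x|=1\}$. It has a unique invariant law $\nu_\phi$. Functions of the direction are extended to $E$ by homogeneity of degree zero.

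The Lyapunov exponent is $\lambda(\phi)=\int\bar{\mathcal L}_\phi\log|\cdot|\,d\nu_\phi$. By elliptic theory there is a smooth function $\chi_\phi$ of the direction, depending continuously on $\phi$ in $C^2$, such that

$$\bar{\mathcal L}_\phi(\log|\cdot|+\chi_\phi)=\lambda(\phi).$$

Put $\bar\Phi=\log|\cdot|+\chi_{\phi_{X,0}}$ and $\nu=\nu_{\phi_{X,0}}$. Integrating $\bar{\mathcal L}_\phi\bar\Phi$ against $\nu_\phi$ gives

$$\lambda(\phi)-\lambda(\phi_{X,0})=(\phi-\phi_{X,0})^\top\int\bar b_X^\top\nabla\bar\Phi\,d\nu_\phi.\tag{2.3}$$

By uniqueness, $\nu_\phi$ is weakly continuous in $\phi$. Hence $\lambda$ is continuous and $\nabla\lambda(\phi_{X,0})=\int\bar b_X^\top\nabla\bar\Phi\,d\nu$. Define

$$v=\int\nabla\bar\Phi^\top\bar a\,\nabla\bar\Phi\,d\nu>0,\qquad \gamma=\frac{\nabla\lambda(\phi_{X,0})}{\sqrt v},\qquad V=\int\bar b_X^\top\bar a^{-1}\bar b_X\,d\nu .$$

Then $V-\gamma\gamma^\top$ is non-negative definite, and it vanishes when $d=1$.

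**Throughout, the true parameter is at the threshold: $\lambda(\phi_{X,0})=0$.**

## 3. An overview of the main results

Let $\beta$ be a standard Brownian motion on $[0,1]$, let $M$ be its maximum, and let $g$ be the time of the maximum. Let $G\sim N(0,1)$ be independent of $\beta$. It is classical that $g$, $M/\sqrt g$ and $(M-\beta_1)/\sqrt{1-g}$ are independent. The first has the arcsine law, and the other two have the Rayleigh density $ye^{-y^2/2}$.

Consequently, if $\beta$ is given a drift $\mu$, the law of $(M,g)$ is multiplied by

$$\Lambda(\mu;M,g)=e^{\mu M-\mu^2/2}\int_0^\infty y\,e^{-y^2/2-\mu y\sqrt{1-g}}\,dy.\tag{3.1}$$

See Shepp (1979) for this law, and Azéma and Yor (1989) for the related projections on the Brownian zero set. Put

$$Z(h;M,g,G)=\Lambda(\gamma^\top u;M,g)\,\exp\{w\,b_Y(0)G-w^2b_Y(0)^2/2\}.$$

### 3.1 The limit of the likelihood

**Theorem 1.** *Assume (H1)–(H4) of Section 4. There are $\mathcal Y_T$-measurable statistics with $(\hat M_T,\hat g_T,\hat G_T)\Rightarrow(M,g,G)$ such that*

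$$Z_T(h)-Z(h;\hat M_T,\hat g_T,\hat G_T)\to0$$

*in probability, uniformly for $h$ in compact sets. The Fisher information $I_T$ of the observations at $\theta_0$ satisfies*

$$T^{-1}I_T\to\mathcal I=\operatorname{diag}\Big(\frac\pi4\,\gamma\gamma^\top,\ b_Y(0)^2\Big).$$

*When $X$ is also observed, the corresponding limit is $\operatorname{diag}(V,b_Y(0)^2)$.*

Thus at rate $\sqrt T$ the data see the latent drift only through $\mu=\gamma^\top u=\lim\lambda\sqrt{T/v}$. This part of the limit does not depend on the sensor, the noise level or the nonlinear terms.

### 3.2 The posterior distribution and the MLE

Call a prior *regular* if it has a bounded density that is continuous and positive at $\theta_0$.

**Theorem 2.** *Assume (H1)–(H5).*

*(a) For a regular prior, consider the posterior law of $\sqrt T(\theta-\theta_0)$. Its total variation distance from the law with density proportional to $Z(\cdot\,;\hat M_T,\hat g_T,\hat G_T)$ tends to zero in probability.*

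*(b) For $g>0$, the function $\Lambda(\cdot\,;M,g)$ has a unique maximizer $\hat\mu(M,g)$. Any MLE over $\Theta$ satisfies*

$$\sqrt T(\hat\theta_T-\theta_0)\Rightarrow\big(\hat\mu(M,g)/\gamma,\ G/b_Y(0)\big).$$

*(c) For $x\ge1$, $P(\hat\mu(M,g)<-x)\ge c/x$.*

### 3.3 Testing stochastic stability

Fix $\alpha\in(0,1)$ and $\mu_1>0$. Let $\mathcal P^*$ be the power of the level $\alpha$ Neyman–Pearson test of $\mu=0$ against $\mu=\mu_1$ based on $(M,g)$. Section 7 defines a test that depends only on $\alpha$, $\mu_1$, an integer $m$, and the values of $Y$ at multiples of $1/2$. It uses neither the coefficients nor the dimension $d$.

**Theorem 3.** *Assume (H1)–(H4).*

*(a) Any tests of asymptotic level $\alpha$ at $\theta_0$ have asymptotic power at most $\mathcal P^*$ at $\theta_0+(u,0)/\sqrt T$, when $\gamma^\top u=\mu_1$.*

*(b) The rejection probability of the test (7.1) at $\theta_0+h/\sqrt T$ tends to $\mathcal P_m(\gamma^\top u)$. The function $\mathcal P_m$ is non-decreasing and does not depend on the model. It satisfies $\mathcal P_m(0)\le\alpha$ and $\lim_{m\to\infty}\mathcal P_m(\mu_1)=\mathcal P^*$.*

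*(c) For $m\ge m_0(\alpha,\mu_1)$, the rejection probability tends to $0$ at every fixed $\theta$ with $\lambda<0$, and to $1$ at every fixed $\theta$ with $\lambda>0$.*

### 3.4 Systems of state space SDEs

**Theorem 4.** *Assume (H1)–(H5), and observe $n$ independent copies of $Y$ on $[0,T]$. Let $n,T\to\infty$ at any relative rate. Then the MLE satisfies*

$$\sqrt{nT}(\hat\theta_{n,T}-\theta_0)\Rightarrow N(0,\mathcal I^{-1}).$$

*For a regular prior, the posterior law of $\sqrt{nT}(\theta-\hat\theta_{n,T})$ converges to $N(0,\mathcal I^{-1})$ in total variation, in probability.*

## 4. Regularity conditions

### 4.1 Assumptions on the latent SDE

- **(H1)** The functions $b_0,b_X,\sigma$ are $C^2$ on $\mathbb R^d$ and vanish at the origin. The function $b_X$ has at most polynomial growth.
- **(H2)** $c|x|^2I_d\le a(x)\le C|x|^2I_d$ for $x\in E$.
- **(H3)** $\sup_{\phi\in\Theta_X}x^\top b(x,\phi)/|x|^2\to-\infty$ as $|x|\to\infty$ in $E$.

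Under these conditions (2.2) has a unique solution, which neither explodes nor reaches the origin.

### 4.2 Assumption on the sensor

- **(H4)** The function $b_Y$ is locally Lipschitz on $\mathbb R^d$, has at most polynomial growth, and is not constant on $E$.

### 4.3 Further assumption for the posterior and the MLE

- **(H5)** We have $p=1$, the point $\phi_{X,0}$ is the only zero of $\lambda$ in $\Theta_X$, and $\gamma\ne0$. Either $b_Y(0)\ne0$ or $\phi_Y$ is known.

If $b_X(x)=x$, then $\lambda(\phi)=\phi-\phi_{X,0}$ in every dimension, so the conditions on $\lambda$ are automatic. The simplest example is the logistic equation $dX=X(\phi_X-X)dt+sX\,dW_X$, observed through $dY=X\,dt+dW_Y$. There $\lambda=\phi_X-s^2/2$ and $\gamma=1/s$ for $s>0$.

## 5. Asymptotic approximation of the likelihood

Conditions (H1)–(H4) are in force from now on. We often use the following consequence of Pinsker's inequality, conditionally on the latent paths. For deterministic drifts $f_1,f_2$,

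$$\Big\|\operatorname{Law}\Big(\int_0^\cdot f_1+W_Y\Big)-\operatorname{Law}\Big(\int_0^\cdot f_2+W_Y\Big)\Big\|_{TV}\le\tfrac12\|f_1-f_2\|_{L^2}.\tag{5.1}$$

### 5.1 The latent process

Call a measurable $f$ *localized* if $|f(x)|\le C(|x|+|x|^j)$ for some $j\ge1$. In particular $f_Y=b_Y-b_Y(0)$ is localized. We write $\|\cdot\|_k$ for the $L^k$ norm of a random variable. Lemmas 5, 7, 8 and 9 are proved in the supplement.

**Lemma 5.** *There is a compact annulus $\mathcal C\subset E$ such that the following hold under every $\theta$, with $\lambda=\lambda(\phi_X)$, for all $k,T\ge1$.*

*(a) Let $f$ be localized. Uniformly over starting points in a bounded subset of $E$,*

$$\sup_t\|X(t)\|_k\le C,\qquad\Big\|\int_0^T|f(X(t))|\,dt\Big\|_k\le C(\sqrt T+|\lambda|T).$$

*(b) If $\lambda\ge0$, then $\int_s^t1_{\mathcal C}(X)\ge c\lambda(t-s)-e_T$ for all $0\le s\le t\le T$, where $\|e_T\|_k\le C\sqrt T$.*

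*(c) If $\lambda<0$, then $P_\theta\big(|X(t)|\le Ce^{-c|\lambda|t}\text{ for all }t\ge s\big)\ge1-e^{-c\lambda^2s}$.*

**Corollary 6.** *If $\lambda(\phi_X)<0$, the law of $Y$ on $[0,\infty)$ is equivalent to that of $\phi_Yb_Y(0)t+W_Y(t)$. Hence no estimator is consistent at two distinct stable parameters with the same $\phi_Y$.*

**Proof.** By Lemma 5(c), $\int_0^\infty f_Y(X)^2dt<\infty$ almost surely. Apply the Cameron–Martin theorem given $X$. ∎

Between two such parameters the log-likelihood ratio has a finite limit. So the term in $\phi_X$ in the divergence rate stated by Maitra and Bhattacharya, under their own hypotheses, has no counterpart in the present models.

We return to $\theta_0$. The complete-data score is $S=(S_X,S_Y)$, where

$$S_X(t)=\int_0^t(b_X^\top a^{-1})(X)\,\{dX-b(X,\phi_{X,0})\,ds\},\qquad S_Y(t)=\int_0^tb_Y(X)\,dW_Y .$$

**Lemma 7.** *There are a function $D\ge0$, with $D(x)=v^{-1/2}\log^+(1/|x|)+O(1)$, and a localized $\kappa\ge0$ with the following properties. For $t\in[0,1]$ put*

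$$R^T_t=\frac{D(X(tT))}{\sqrt T},\qquad M^T_t=\frac1{\sqrt T}\int_0^{tT}\kappa(X)\,ds,\qquad\beta^T_t=R_0^T+M^T_t-R^T_t,$$

$$N^T_t=\frac{S_X(tT)}{\sqrt T}-\gamma\beta_t^T,\qquad B^T_t=\frac{W_Y(tT)}{\sqrt T}.$$

*(a) Start $X$ from a bounded sequence $x_T$ with $D(x_T)/\sqrt T\to r$. Then, in the uniform topology,*

$$\Xi^T=(\beta^T,N^T,B^T,M^T,R^T)\Rightarrow\Xi=(\beta,N,B,M_\cdot,R).$$

*Here $\beta,N,B$ are independent Brownian motions with covariances $1$, $V-\gamma\gamma^\top$ and $1$, while $M_t=(\max_{s\le t}\beta_s-r)^+$ and $R_t=r+M_t-\beta_t$. Also $\langle S\rangle(T)/T\to\operatorname{diag}(V,b_Y(0)^2)$ in $L^1$.*

*(b) Start from $x_0$. For each localized $f$ there is a constant $c_f$ such that $\sup_t|T^{-1/2}\int_0^{tT}f(X)-c_fM_t^T|\to0$ in probability. For $f=1_{\mathcal C}$ it is positive.*

*(c) Start from $x_0$, and let $1\le\ell\le T$ be an integer. The expected number of intervals $[i\ell,(i+1)\ell]$, $0\le i\ell<T$, in which $X$ visits $\mathcal C$ is at most $C\sqrt{T/\ell}$.*

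When $X$ starts from $x_0$ we have $r=0$. Then $M=M_1$, the time $g$ is the last zero of $R$, and we take $G=B_1$. The zeros of $R$ mark the bursts of $X$.

**Lemma 8.** *Suppose that $D(x_T)/\sqrt T$ and $D(x_T')/\sqrt T$ have the same limit $r>0$. Then the solutions started from $x_T$ and $x_T'$ can be coupled so that they coincide after a time $\tau_T=o_P(T)$.*

### 5.2 What the observations reveal

For $k=0,1,\dots$ put

$$\xi_k=1-\sqrt2\,\exp\Big\{-\tfrac12\big(2Y(k+\tfrac12)-Y(k)-Y(k+1)\big)^2\Big\}.$$

Given $X$, these variables are independent and bounded. The second difference in the exponent is $N(d_k,1)$, with $d_k=\phi_Y(\int_k^{k+1/2}-\int_{k+1/2}^{k+1})f_Y(X)\,dt$. Hence

$$0\le\xi_k^\circ:=E_\theta(\xi_k\mid X)=1-e^{-d_k^2/4}\le C\int_k^{k+1}|f_Y(X)|\,dt.\tag{5.2}$$

Fix $m$, put $\ell=\lfloor T/m\rfloor$, and let $I_i=\{(i-1)\ell,\dots,i\ell-1\}$ for $1\le i\le m$. Define

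$$Q_i=\sum_{k\ne l\in I_i}\frac{\xi_k\xi_l}{\sqrt{|k-l|}},\qquad Q_i^\circ=\sum_{k\ne l\in I_i}\frac{\xi^\circ_k\xi^\circ_l}{\sqrt{|k-l|}},\qquad\omega(I)=\sum_{k\in I}\xi_k^\circ1_{\mathcal C}(X(k)).$$

We call $\omega(I)$ the mass of $I$.

**Lemma 9.** *Let $\ell\ge3$.*

*(a) Under every $\theta$, $E_\theta(Q_i\mid X)=Q_i^\circ$ and $\operatorname{Var}_\theta(Q_i\mid X)\le C(\sqrt\ell\,Q_i^\circ+\ell\log\ell)$. If $Y$ is instead a Brownian motion with constant drift, the $Q_i$ are independent and $P(Q_i>\delta\sqrt\ell\log\ell)\le2\ell^{-c_0\delta^2}$ for $0<\delta\le1$, with an absolute constant $c_0>0$.*

*(b) For integers $0\le s<t\le T$, we have $\omega([s,t))\ge c\int_s^t1_{\mathcal C}(X)-e$. Here $\|e\|_k\le C\sqrt T$ for each $k$ under every $\theta$, and $\|e\|_2\le CT^{1/4}$ under $\theta_0$.*

*(c) Under $\theta_0$, for $1/\log\ell\le\delta\le1$, with $C$ independent of $m$ and $\delta$,*

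$$E\sum_{i=1}^m\omega(I_i)\,1\{Q_i^\circ\le\delta\sqrt\ell\log\ell\}\le C\sqrt{\delta T}.$$

Part (c) says that nearly all the mass lies in blocks whose signal has order $\sqrt\ell\log\ell$. By (a), the noise has order only $\sqrt{\ell\log\ell}$. We therefore set

$$\iota_i=1\{Q_i>\sqrt\ell(\log\ell)^{3/4}\},\qquad\hat M_{T,m}=\sqrt{\frac\pi{8m}}\sum_{i=1}^m\iota_i,\qquad\hat g_{T,m}=\frac{\max(\{1\}\cup\{i:\iota_i=1\})}m.\tag{5.3}$$

**Proposition 10.** *For fixed $m$, jointly with $\Xi^T$, the variables $\iota_i$ converge in law to the indicators that $R$ has a zero in $[(i-1)/m,i/m]$. Moreover, there are $\mathcal Y_T$-measurable statistics such that*

$$(\Xi^T,\hat M_T,\hat g_T,\hat G_T)\Rightarrow(\Xi,M,g,B_1).$$

**Proof.** Almost surely, on each of the $m$ cells, either $\min R>0$ or $M_t$ has a positive increment. Fix $\eta>0$.

Suppose that $R^T>\eta$ throughout block $i$. Then $|X|\le Ce^{-c\eta\sqrt T}$ there, so $Q_i^\circ\le1$ for large $T$ by (5.2). By Lemma 9(a) and Chebyshev's inequality, $\iota_i=0$ outside an event of probability $o(1)$.

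Suppose instead that $M^T$ increases by more than $\eta$ on block $i$. Each of the following steps holds outside an event of probability $o(1)$. Lemmas 7(b) and 9(b) give $\omega(I_i)\ge c\eta\sqrt T$. Lemma 9(c), with $\delta=2(\log\ell)^{-1/4}$, gives $Q_i^\circ>2\sqrt\ell(\log\ell)^{3/4}$. Lemma 9(a) then gives $\iota_i=1$. Letting $\eta\downarrow0$ proves the first claim.

Now let $m\to\infty$ in the limit. The right end of the last cell containing a zero tends to $g$. Given the past, cell $i$ contains a zero with probability $f(\sqrt mR_{(i-1)/m})$, where $f(r)=P(|G|>|r|)$. The number of such cells differs from $\sum_if(\sqrt mR_{(i-1)/m})$ by a martingale of variance $O(\sqrt m)$.

By Lévy's theorem, $R$ is distributed as the modulus of a Brownian motion whose local time at zero is $M_t$. For bounded integrable even $f$, the approximation of local time in Jacod (1998) gives

$$m^{-1/2}\sum_if(\sqrt mR_{(i-1)/m})\to M\int_{\mathbb R}f$$

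in probability. Here $\int f=\sqrt{8/\pi}$. A diagonal argument now yields $m_T\to\infty$ such that $\hat M_T=\hat M_{T,m_T}$ and $\hat g_T=\hat g_{T,m_T}$ have the stated limit.

Finally put

$$\hat G_T=\frac{Y(T)-\phi_{Y,0}b_Y(0)T}{\sqrt T}-\phi_{Y,0}\,c_{f_Y}\hat M_T.$$

By Lemma 7(b), $\hat G_T=B_1^T+o_P(1)$. ∎

### 5.3 What the observations do not reveal

Let $\varrho$ be a Rayleigh variable independent of everything else.

**Lemma 11.** *Let $U_T=U_T(Y)$ be $\mathcal Y_T$-measurable and uniformly bounded. Suppose that $(\Xi^T,U_T)\Rightarrow(\Xi,U)$ along a subsequence. Then for bounded continuous $f$ and $\vartheta\in\mathbb R^p$,*

$$E\big[Uf(R_1)e^{\mathrm i\vartheta^\top N_1}\big]=E\big[Uf(\sqrt{1-g}\,\varrho)\big]\;Ee^{\mathrm i\vartheta^\top N_1}.$$

**Proof.** *Step 1: an identity for quiet intervals.* Fix $0<s<t\le1$ and $\eta>0$. Let $A_-$ be a bounded uniformly continuous functional of $(R,N)$ on $[0,s]$. Let $A_+$ be such a functional of $(R,N-N_t)$ on $[t,1]$, with $A_+=1$ if $t=1$.

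Let $A$ be a bounded functional of $(R,N-N_s)$ on $[s,t]$ that vanishes unless $\min_{[s,t]}R>\eta$. For every starting value $R_s=r$, assume that $A$ is almost surely continuous and has mean zero. If $t<1$, assume also that its conditional mean given $R_t$ is zero. We claim that

$$E[UA_-AA_+]=0.\tag{5.4}$$

Evaluate the three functionals at $(R^T,N^T)$. They are then functions of $X$ alone. Obtain $\tilde Y$ from $Y$ by replacing $b_Y(X)$ with $b_Y(0)$ on $[sT,tT]$. By (5.1), replacing $U_T(Y)$ with $U_T(\tilde Y)$ changes the expectation by at most $C\sqrt Te^{-c\eta\sqrt T}$.

Let $\mathcal H$ be generated by $X$ up to time $sT$ and $W_Y$ up to time $tT$. Both $A_-$ and $y=\tilde Y|_{[0,tT]}$ are $\mathcal H$-measurable. If $t=1$, the claim follows, because $E(A\mid\mathcal H)\to0$ in probability by the Markov property and Lemma 7(a).

Let $t<1$. The conditional expectation of $U_T(\tilde Y)A_+$, given everything up to time $tT$, is a bounded function $\Gamma_T(y,X(tT))$. For sequences $x_T,x_T'$ as in Lemma 8,

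$$\sup_y|\Gamma_T(y,x_T)-\Gamma_T(y,x_T')|\to0.\tag{5.5}$$

To see this, use the coupling of that lemma. By tightness, the rescaled paths move by $o_P(1)$ before time $\tau_T$, and afterwards their increments agree. So the two values of $A_+$ differ by $o_P(1)$. Also, with probability tending to one, both latent paths are $O(e^{-c\sqrt T})$ until $\tau_T$. By (5.1) the two conditional laws of the future observations are then close in total variation. This proves (5.5).

Fix $\varepsilon>0$ and $r_1>\eta$. By (5.5) and compactness, $[\eta,r_1]$ can be cut into finitely many intervals $J$ with the following property. For large $T$ and all $y$, the function $\Gamma_T(y,x)$ varies by at most $\varepsilon$ over $\{x:D(x)/\sqrt T\in J\}$. Therefore

$$|E(A\Gamma_T\mid\mathcal H)|\le C\sum_J\big|E(A1\{R_t^T\in J\}\mid\mathcal H)\big|+C\varepsilon+CP(R_t^T>r_1\mid\mathcal H).$$

Each term of the sum tends to zero in probability, by Lemma 7(a) and the centering of $A$. Letting $\varepsilon\downarrow0$ and $r_1\uparrow\infty$ proves (5.4).

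*Step 2: removing $N$.* Divide $[0,1]$ into $m$ equal cells, and let $\Delta_iN$ be the increment of $N$ on cell $i$. Call a cell quiet if $R>0$ on it. The first cell is never quiet. On any other cell apply (5.4) with

$$A=\Upsilon(R)\big(e^{\mathrm i\vartheta^\top\Delta_iN}-Ee^{\mathrm i\vartheta^\top\Delta_iN}\big),$$

where $\Upsilon$ is a bounded continuous functional of $R$ on that cell, vanishing unless $\min R>\eta$. A monotone class argument and $\eta\downarrow0$ give

$$E\Big[U\,\Psi\,1\{i\text{ is quiet}\}\big(e^{\mathrm i\vartheta^\top\Delta_iN}-Ee^{\mathrm i\vartheta^\top\Delta_iN}\big)\Big]=0$$

for every bounded measurable function $\Psi$ of $R$ and $(\Delta_jN)_{j\ne i}$.

So in $E[Uf(R_1)\prod_{i\text{ quiet}}e^{\mathrm i\vartheta^\top\Delta_iN}]$ we may replace the factors by their means, one at a time. The zero set of $R$ is closed and Lebesgue null, and $N$ is independent of $R$. As $m\to\infty$, the proportion of quiet cells therefore tends to one, and their increments sum to $N_1+o_P(1)$. Hence

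$$E[Uf(R_1)e^{\mathrm i\vartheta^\top N_1}]=E[Uf(R_1)]\,Ee^{\mathrm i\vartheta^\top N_1}.$$

*Step 3: the last quiet period.* For $r>\eta\ge0$ put

$$f_\eta(s,r)=E\big[f(R_1)\mid R_s=r,\ \min\nolimits_{[s,1]}R>\eta\big].$$

Apply (5.4) with $t=1$ and $A=1\{\min_{[s,1]}R>\eta\}(f(R_1)-f_\eta(s,R_s))$. Extend it to measurable $A_-$ and let $\eta\downarrow0$. Take $s=j/m$, and let $A_-$ indicate that $R$ has a zero in $[(j-1)/m,j/m)$. Let $s_m$ be the first grid point after $g$. Summing over $1\le j<m$ gives

$$E[Uf(R_1);\,s_m<1]=E[Uf_0(s_m,R_{s_m});\,s_m<1].$$

By the reflection principle, $f_0(s,r)$ is the mean of $f$ under the density on $y>0$ proportional to

$$e^{-(y-r)^2/(2(1-s))}-e^{-(y+r)^2/(2(1-s))}.$$

As $m\to\infty$, we have $s_m\to g<1$ and $R_{s_m}\to0$. The density then converges to that of $\sqrt{1-g}\,\varrho$ given $g$. ∎

**Proposition 12.** *For bounded continuous $f$, define $\tilde f(x,t,z)=Ef(x-\sqrt{1-t}\,\varrho,N_1,z)$. Then*

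$$E\big[f(\beta_1^T,N_1^T,B_1^T)\mid\mathcal Y_T\big]-\tilde f(\hat M_T,\hat g_T,\hat G_T)\to0\quad\text{in }L^1.$$

**Proof.** Let $U_T$ be the sign of this difference. Take a subsequence along which $(\Xi^T,U_T)\Rightarrow(\Xi,U)$. By Proposition 10, the $L^1$ norm converges along it to

$$E\big[U\{f(M-R_1,N_1,B_1)-\tilde f(M,g,B_1)\}\big].$$

For bounded continuous $\psi$, apply Lemma 11 to $U_T\psi(\hat M_T,\hat g_T,\hat G_T)$, whose limit is $U\psi(M,g,B_1)$. It shows that, under the signed measure $U\,dP$, the vectors $(M,g,B_1,R_1,N_1)$ and $(M,g,B_1,\sqrt{1-g}\,\varrho,N_1')$ have the same distribution, where $N_1'$ is an independent copy of $N_1$. So the limit is zero. ∎

### 5.4 Proof of Theorem 1

By Girsanov's theorem, $Z_T(h)=E[Z_T^c(h)\mid\mathcal Y_T]$, where

$$Z^c_T(h)=\exp\{h^\top S(T)/\sqrt T-h^\top\langle S\rangle(T)h/(2T)\}.$$

By Lemma 5(a), $S_Y(T)/\sqrt T-b_Y(0)B_1^T\to0$ in $L^2$. Lemma 7(a) then gives $Z_T^c(h)=f_h(\beta_1^T,N_1^T,B_1^T)+o_P(1)$, with

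$$f_h(x,y,z)=\exp\{u^\top(\gamma x+y)-u^\top Vu/2+wb_Y(0)z-w^2b_Y(0)^2/2\}.$$

Both $Z_T^c(h)$ and its limit in law have mean one, so $Z_T^c(h)$ is uniformly integrable. Apply Proposition 12 to $f_h\wedge K$ and let $K\to\infty$. Since $\tilde f_h=Z(h;\cdot)$, the approximation holds for each $h$.

Let $S^\theta$ be the complete-data score at $\theta=\theta_0+h/\sqrt T$. By Lemma 5(a) and the Burkholder inequality, $S^\theta(T)/\sqrt T$ and $\langle S\rangle(T)/T$ have $P_\theta$-moments of all orders, bounded in $\theta$ and $T$. Each derivative of $Z_T^c$ is $Z_T^c$ times a polynomial in these variables. By the Sobolev embedding theorem its supremum over the parameter box is integrable. We may therefore differentiate under the conditional expectation:

$$\nabla\log Z_T=\frac{E_\theta[S^\theta(T)\mid\mathcal Y_T]}{\sqrt T},\qquad\nabla^2\log Z_T=\frac{\operatorname{Var}_\theta[S^\theta(T)\mid\mathcal Y_T]-E_\theta[\langle S\rangle(T)\mid\mathcal Y_T]}T.$$

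It follows that, for every $k$,

$$\sup_{T,h}E\Big[Z_T(h)\big(|\nabla\log Z_T(h)|^k+|\nabla^2\log Z_T(h)|^k\big)\Big]<\infty.\tag{5.6}$$

For $k>p+1$, Morrey's inequality applied to $Z_T^{1/k}$ makes $Z_T$ tight in the locally uniform topology. This gives the uniformity in $h$.

The same truncation argument applies to the normalized score $\Delta_T=E[S(T)\mid\mathcal Y_T]/\sqrt T$. It gives

$$\Delta_T=\Big(\gamma\big(\hat M_T-\sqrt{\pi(1-\hat g_T)/2}\big),\ b_Y(0)\hat G_T\Big)+o_P(1).$$

Since $\Delta_T$ is bounded in $L^4$, its covariance converges. We have $EM^2=1$, $E(1-g)=1/2$ and $E[M\sqrt{1-g}]=\sqrt{\pi/2}\,/\pi$. Therefore

$$E\big(M-\sqrt{\pi(1-g)/2}\big)^2=1-1+\frac\pi4=\frac\pi4 .$$

This proves $I_T/T\to\mathcal I$. The complete-data limit is part of Lemma 7(a). ∎

## 6. Convergence of the posterior distribution and of the MLE

### 6.1 Excluding distant parameters

**Lemma 13.** *Assume (H1)–(H5). For each $\varepsilon>0$ there are events $\mathcal A_T\in\mathcal Y_T$ with $\liminf P(\mathcal A_T)\ge1-\varepsilon$ such that, for large $T$ and all $\theta=\theta_0+h/\sqrt T\in\Theta$,*

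$$P_\theta(\mathcal A_T)\le C(1+|h|)^{-12}.$$

**Proof.** Let $\mathcal A_T$ be the intersection of the events

$$\mathcal A^1=\Big\{\sum_{k<T}\xi_k\le r\sqrt T\Big\},\qquad\mathcal A^2=\big\{|Y(T)-\phi_{Y,0}b_Y(0)T|\le r\sqrt T\big\},$$

$$\mathcal A^3=\{Q_i>\delta\sqrt\ell\log\ell\text{ for at least }j\text{ of the indices }2\le i\le m\}.$$

Under $\theta_0$, (5.2) and Lemma 5(a) show that $\mathcal A^1\cap\mathcal A^2$ has probability at least $1-\varepsilon/4$ for large $r$. We choose the other constants in the following order. Each property is to hold with asymptotic probability at least $1-\varepsilon/4$.

1. Choose $\eta>0$ so that $\sum_i\omega(I_i)\ge3\eta\sqrt T$. This is possible, independently of $m$, by Lemmas 7(b) and 9(b), since $M>0$.
2. Choose $\delta\le1/2$ so that the blocks with $Q_i^\circ\le2\delta\sqrt\ell\log\ell$ carry mass at most $\eta\sqrt T$. By Lemma 9(c), $\delta$ does not depend on $m$.
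3. Take $j\ge12/(c_0\delta^2)$. Then choose $m$ so that every block has mass at most $\eta\sqrt T/j$. This is possible by (5.2), Lemma 7(b) and the continuity of $M_t$.

When all three hold, at least $2j$ blocks have $Q_i^\circ>2\delta\sqrt\ell\log\ell$. Lemma 9(a) now gives $\liminf P(\mathcal A_T)\ge1-\varepsilon$.

Consider an alternative $\theta$. By (2.3) and (H5), $c|u|\le\sqrt T|\lambda|\le C|u|$. We first show that

$$P_\theta(\mathcal A_T)\le C(1+|u|)^{-24}.\tag{6.1}$$

We may assume $|\lambda|\ge T^{-1/2}$.

Let $\lambda>0$. Lemmas 5(b) and 9(b), with the conditional independence of the $\xi_k$, give $\sum_{k<T}\xi_k\ge c\lambda T-e$ where $\|e\|_{24}\le C\sqrt T$. Markov's inequality bounds $P_\theta(\mathcal A^1)$ as required.

Let $\lambda<0$. By Lemma 5(c) and (5.1), the increments of $Y$ after time $\ell$ are within

$$e^{-c\lambda^2\ell}+CT^{1/4}e^{-c\sqrt T/m}$$

in total variation of those of a Brownian motion with constant drift. For the latter, Lemma 9(a) bounds the probability of $\mathcal A^3$ by $2^m(2\ell^{-c_0\delta^2})^j\le CT^{-12}$. As $|u|\le C\sqrt T$, (6.1) follows.

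This proves the lemma when $|w|\le(1+|u|)^2$, and in particular when $\phi_Y$ is known. Otherwise $b_Y(0)\ne0$, and

$$Y(T)-\phi_{Y,0}b_Y(0)T=w\,b_Y(0)\sqrt T+\phi_Y\int_0^Tf_Y(X)\,dt+W_Y(T).$$

By Lemma 5(a), the last two terms have $L^{24}$ norm at most $C(1+|u|)\sqrt T$. Hence $P_\theta(\mathcal A^2)\le C((1+|u|)/|w|)^{24}\le C|w|^{-12}$. ∎

The next lemma is a form of the method of Ibragimov and Khasminskii (1981).

**Lemma 14.** *Let $Z_T$ be positive $C^1$ likelihood ratio fields on rectangles that expand to $\mathbb R$ or $\mathbb R^2$. Suppose that $E[Z_T|\nabla\log Z_T|^8]\le C$. Suppose also that for each $\varepsilon>0$ there are events $\mathcal A_T$ with $\liminf P(\mathcal A_T)\ge1-\varepsilon$ and, for large $T$,*

$$E[1_{\mathcal A_T}Z_T(h)^{1/2}]\le C_\varepsilon(1+|h|)^{-6}.\tag{6.2}$$

*Then $\sup_{|h|>r}Z_T(h)+\int_{|h|>r}Z_T(h)\,dh\to0$ in probability, as $T\to\infty$ and then $r\to\infty$.*

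**Proof.** Tile the domain by rectangles $\mathcal R$ with sides between 1 and 2. Morrey's inequality for $Z_T^{3/16}$ gives

$$\sup_{\mathcal R}Z_T^{3/4}\le C\int_{\mathcal R}Z_T^{3/4}(1+|\nabla\log Z_T|^4)\,dh.$$

Write $Z_T^{3/4}=Z_T^{1/4}Z_T^{1/2}$ and apply the Cauchy–Schwarz inequality. The expectation of the integrand on $\mathcal A_T$ is then at most $C_\varepsilon'(1+|h|)^{-3}$. So the sum of $\sup_{\mathcal R}Z_T^{3/4}$ over the tiles that meet $\{|h|>r\}$ has expectation $O(1/r)$ on $\mathcal A_T$. When this sum is at most one, it bounds the quantity in the lemma up to a constant. ∎

### 6.2 Proof of Theorem 2

For real $t$, let $\varrho_t$ have density proportional to $ye^{-y^2/2-ty}$ on $y>0$. Integration by parts gives $E\varrho_t=-t+E\varrho_t^{-1}$. Hence

$$\partial_\mu\log\Lambda(\mu;M,g)=M-g\mu-\sqrt{1-g}\;E\varrho_t^{-1}\big|_{t=\mu\sqrt{1-g}}.\tag{6.3}$$

The variable $\varrho_t$ decreases stochastically in $t$, so $E\varrho_t^{-1}$ increases. Therefore $\partial^2_\mu\log\Lambda\le-g$. For $g>0$, the field $Z(\cdot\,;M,g,G)$ thus has Gaussian tails, locally uniformly in $(M,g,G)$. Its unique maximizer is $(\hat\mu(M,g)/\gamma,G/b_Y(0))$.

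Since $E[1_{\mathcal A_T}Z_T(h)^{1/2}]\le P_\theta(\mathcal A_T)^{1/2}$, Lemma 13 and (5.6) verify the hypotheses of Lemma 14. Let $\varpi$ be the prior density, extended by zero outside $\Theta$. Theorem 1 and Lemma 14 give

$$\int\Big|Z_T(h)\frac{\varpi(\theta_0+h/\sqrt T)}{\varpi(\theta_0)}-Z(h;\hat M_T,\hat g_T,\hat G_T)\Big|\,dh\to0$$

in probability. The integral of the second term is bounded away from zero in probability, so normalizing proves (a).

Since $Z_T(0)=1$, Lemma 14 also makes $\sqrt T(\hat\theta_T-\theta_0)$ tight. Locally uniform convergence and uniqueness of the limiting maximizer prove (b).

For (c), let $t\le0$. Then $E\varrho_t^{-1}\le\sqrt{\pi/2}<2$, so $E\varrho_t\le|t|+2$. Jensen's inequality gives $E\varrho_t^{-1}\ge1/(|t|+2)$. On the event $\{g\le(10x)^{-2},\ M\le\sqrt g\}$, the derivative (6.3) at $\mu=-x$ is therefore at most

$$\frac1{10x}+\frac1{100x}-\frac{0.99}{3x}<0.$$

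So $\hat\mu<-x$ on this event. Its probability is at least $c/x$, because $g$ is arcsine and $M/\sqrt g$ is an independent Rayleigh variable. ∎

## 7. Testing stochastic stability

Call $t$ a record time of $\beta_t+\mu t$ if this process equals its running maximum at $t$. Let $\iota_i^\mu$ indicate that $[(i-1)/m,i/m]$ contains a record time. Form $(M_m^\mu,g_m^\mu)$ from these indicators as in (5.3), and let $c_m$ be the smallest $(1-\alpha)$-quantile of $\Lambda(\mu_1;M_m^0,g_m^0)$. We reject the hypothesis $\lambda\le0$ when

$$\Lambda(\mu_1;\hat M_{T,m},\hat g_{T,m})>c_m.\tag{7.1}$$

Tuning a test to one point of the power envelope follows the practice for unit roots (Elliott, Rothenberg and Stock, 1996).

**Proof of Theorem 3.** The law of $\Lambda(\mu_1;M,g)$ has no atoms, and its support is an interval. Let $c_*$ be its unique $(1-\alpha)$-quantile.

(a) A test of size $\alpha_T$ has power at most $c_*\alpha_T+E(Z_T(u,0)-c_*)^+$. By Theorem 1 and uniform integrability, the upper limit is at most $c_*\alpha+E(\Lambda(\mu_1;M,g)-c_*)^+=\mathcal P^*$.

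(b) Apply Le Cam's third lemma to $Z_T^c(h)$ and Proposition 10. Under $\theta_0+h/\sqrt T$ it gives $(\iota_i)\Rightarrow(\iota_i^\mu)$ with $\mu=\gamma^\top u$. So the rejection probability tends to

$$\mathcal P_m(\mu)=P\big(\Lambda(\mu_1;M_m^\mu,g_m^\mu)>c_m\big),$$

and $\mathcal P_m(0)\le\alpha$. The set of record times grows with $\mu$, and $\Lambda(\mu_1;\cdot,\cdot)$ increases in both arguments. Hence $\mathcal P_m$ is non-decreasing.

The proof of Proposition 10 shows that $(M_m^0,g_m^0)\to(M,g)$ in probability, so $c_m\to c_*$. By absolute continuity the same convergence holds under the drift $\mu_1$. Hence $\mathcal P_m(\mu_1)\to\mathcal P^*$.

(c) Let $\lambda<0$. Lemmas 5(c) and 9(a) give $\iota_2=\dots=\iota_m=0$ with probability tending to one. Since $\iota_1^0=1$ always, the statistic in (7.1) is then at most $c_m$.

Let $\lambda>0$. Lemmas 5(b) and 9(b) give $\omega(I_i)\ge c\lambda\ell$ for all $i$, with probability tending to one. As $Q_i^\circ\ge(\omega(I_i)^2-\omega(I_i))/\sqrt\ell$, Lemma 9(a) makes every $\iota_i$ equal to one with probability tending to one. The statistic is then $\exp(\mu_1\sqrt{\pi m/8}-\mu_1^2/2)$, which exceeds $c_m$ for large $m$. ∎

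## 8. Systems of independent state space SDEs

**Proof of Theorem 4.** The likelihood ratio at $\theta_0+h/\sqrt{nT}$ is $Z_{n,T}(h)=\prod_{i\le n}Z_{T,i}(h/\sqrt n)$. By (5.6), $\nabla^2Z_T^{1/2}$ is bounded in $L^2$. Hence, uniformly in $T$,

$$\|Z_T(h)^{1/2}-1-h^\top\Delta_T/2\|_2\le C|h|^2.\tag{8.1}$$

The score $\Delta_T$ is centered and bounded in $L^4$, and its covariance tends to $\mathcal I$. The usual expansion under differentiability in quadratic mean (van der Vaart, 1998, proof of Theorem 7.2) therefore applies to this triangular array. It gives

$$\log Z_{n,T}(h)=h^\top\Delta_{n,T}-h^\top\mathcal Ih/2+o_P(1),\qquad\Delta_{n,T}=n^{-1/2}\sum_i\Delta_{T,i}\Rightarrow N(0,\mathcal I).$$

By Rosenthal's inequality the gradient bound in (5.6) holds for $Z_{n,T}$. So the expansion is locally uniform.

It remains to verify (6.2). Take $\mathcal A_T$ from Lemma 13 with $\varepsilon=1/4$. Let $\mathcal A_{n,T}$ be the event that $\mathcal A_T$ occurs for at least half of the copies. Then $P(\mathcal A_{n,T})\to1$. If $r\ge2$ is a large constant, $n\ge4$ and $|h|>r\sqrt n$, then

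$$P_\theta(\mathcal A_{n,T})\le\big(4C|h/\sqrt n|^{-12}\big)^{n/2}\le|h/\sqrt n|^{-3n}\le n^62^{12-3n}|h|^{-12}.$$

This gives (6.2) for such $h$.

For the remaining $h$, put $\rho_T(h)=EZ_T(h)^{1/2}$. By (8.1), $1-\rho_T(h)\ge c|h|^2$ near zero, for large $T$. The functions $\rho_T$ are uniformly Lipschitz by (5.6). They converge to $EZ(h;M,g,G)^{1/2}$, which is less than one for $h\ne0$. Thus $\rho_T(h)\le e^{-c|h|^2}$ on $|h|\le r$ for large $T$. It follows that $EZ_{n,T}(h)^{1/2}\le e^{-c|h|^2}$ on $|h|\le r\sqrt n$.

Lemma 14 now applies. As in Section 6.2, the rescaled MLE equals $\mathcal I^{-1}\Delta_{n,T}+o_P(1)$, and the posterior law of $h$ is asymptotic in total variation to $N(\mathcal I^{-1}\Delta_{n,T},\mathcal I^{-1})$. Both claims follow. ∎

## 9. Summary and discussion

In the models considered here, a strictly stable latent process does not permit consistent estimation of its drift. At the threshold, the Lyapunov exponent carries Fisher information $\pi T/(4v)$ to first order. The likelihood then depends on the record only through the amount of bursting and the time of the last burst, apart from an independent Gaussian term for the gain. In one dimension the lost fraction $1-\pi/4$ has a single source: the record does not show how far the process has sunk since its last burst.

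The results have limits. The latent noise is elliptic, and the observation noise is additive with constant variance. Theorems 1 and 3 allow a vector $\phi_X$, but Theorems 2 and 4 need a scalar one. Directions tangent to the surface $\lambda=0$ carry no information at rate $\sqrt T$ and would need a separate analysis. We do not treat the MLE at a fixed parameter with $\lambda>0$. Finally, the statistic (5.3) separates signal from noise only by a factor $\sqrt{\log T}$, so with a weak sensor the limit may be approached slowly.

# Supplementary Material

## S-1. Proof of Lemma 5

*Reduction to a scalar process.* Choose a smooth $\psi$ that equals one on $(-\infty,0]$, vanishes near $+\infty$, and satisfies $|\psi'|\sup_\phi\|\chi_\phi\|_\infty\le1/2$. Put

$$\Phi(x)=\log|x|+\psi(\log|x|)\chi_{\phi_X}(x),\qquad\zeta_t=\Phi(X(t)).$$

Then $c|x|\le e^{\Phi(x)}\le C|x|$, $x^\top\nabla\Phi\ge1/2$ and $|\nabla\Phi|\le C/|x|$.

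Write $d\zeta_t=\alpha_tdt+d\mathsf m_t$, where $\mathsf m$ is a martingale with $d\langle\mathsf m\rangle_t=q_tdt$. By (H2), $c\le q_t\le C$. By (H3), there is $z_0$ such that $\alpha_t\le-1$ when $\zeta_t\ge z_0$. Near the origin, $b-\bar b=O(|x|^2)$ and $a-\bar a=O(|x|^3)$. So for any $z_1>z_0+1$ there is $K$ such that

$$|\alpha_t-\lambda|\le\tfrac12Kq_te^{\zeta_t}\qquad\text{when }\zeta_t\le z_1.\tag{S.1}$$

Let $\mathcal C$ be a compact annulus containing $\{z_0\le\Phi\le z_0+1\}$ for all $\phi_X$.

We use three Lipschitz functions, each with a Lipschitz derivative:

- $F=0$ on $[z_1,\infty)$, and $F'(z)=1-\exp\{K(e^{z_1}-e^z)\}$ for $z\le z_1$;
- $H\ge0$, with $H'(z)=-\exp(Ke^z)$ for $z\le z_0$ and $H'=1$ on $[z_0+1,\infty)$;
- $H_-$, with $H_-'(z)=\exp(-Ke^{z\wedge z_0})$.

Itô's formula and (S.1) give these bounds on the drifts:

$$\text{drift of }F(\zeta)\ge-C\lambda^++ce^\zeta1\{\zeta<z_1\};\tag{S.2}$$

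$$\text{drift of }H(\zeta)\le\begin{cases}-\lambda|H'(\zeta)|,&\zeta\le z_0,\\ C,&z_0<\zeta<z_0+1,\\-1,&\zeta\ge z_0+1;\end{cases}\tag{S.3}$$

$$\text{drift of }H_-(\zeta)\le-c|\lambda|\quad\text{if }\lambda<0.\tag{S.4}$$

Let $\mathsf n$ be the martingale part of $H(\zeta)$, and let $\mathsf n^*=\sup_{t\le T}|\mathsf n_t|$. Then $\|\mathsf n^*\|_k\le C\sqrt T$. Apply (S.3) from the last time before $t$ at which $\zeta=\zeta_0\wedge z_0$. Since $H'\le-1$ below $z_0$,

$$(\zeta_0\wedge z_0-\zeta_t)^+\le C\lambda^-T+2\mathsf n^*,\qquad t\le T.\tag{S.5}$$

*Part (a).* For $j\ge1$, (H1)–(H3) give $r_j$ such that

$$\mathcal L_{\phi_X}|x|^j\le-|x|^j+C|x|1\{|x|\le r_j\}.\tag{S.6}$$

This yields the bounds on $\sup_t\|X(t)\|_k$. With the Burkholder inequality it also yields $E\sup_{t\le T}|X(t)|^j\le CT$ for every $j$, for bounded starting points. Hence $\|\sup_{t\le T}|X(t)|^j\|_k\le C\sqrt T$.

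Choose $z_1$ so that $|x|\le r_j$ implies $\Phi(x)<z_1$. We have

$$F(\zeta_T)-F(\zeta_0)\le C+C(\zeta_0\wedge z_0-\zeta_T)^+.$$

So (S.2), (S.5) and (S.6) give, for every starting point $x$,

$$E_x\int_0^T(|X|+|X|^j)\,dt\le C(\sqrt T+|\lambda|T+|x|^j).$$

We now use the Garsia–Neveu inequality (Dellacherie and Meyer, 1982, VI.99). It states that if $A$ is continuous, adapted and increasing from zero, and $E(A_T-A_\tau\mid\mathcal F_\tau)\le E(U\mid\mathcal F_\tau)$ for all stopping times $\tau\le T$, then $\|A_T\|_k\le k\|U\|_k$. Taking $U=C(\sqrt T+|\lambda|T+\sup_{t\le T}|X(t)|^j)$ proves (a).

*Part (b).* For $\lambda\ge0$, (S.3) gives

$$0\le H(\zeta_t)\le H(\zeta_s)-c\lambda(t-s)+C\int_s^t1_{\mathcal C}(X)+\mathsf n_t-\mathsf n_s.\tag{S.7}$$

By (S.5), $H(\zeta_s)\le C(1+\mathsf n^*+\sup_{t\le T}|X(t)|)$. This proves (b).

*Part (c).* By (S.4), $H_-(\zeta_t)-H_-(\zeta_0)\le-c|\lambda|t+\mathsf n'_t$, for a martingale with $\langle\mathsf n'\rangle_t\le Ct$. Apply the maximal inequality to the supermartingale $\exp(\eta\mathsf n'_t-C\eta^2t/2)$, with $\eta=c|\lambda|/(2C)$. It gives

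$$P(\mathsf n_t'>c|\lambda|t/2\text{ for some }t\ge s)\le\exp\{-c^2\lambda^2s/(8C)\}.$$

Since $0<H_-'\le1$, outside this event $\zeta_t-\zeta_0\le-c|\lambda|t/2$ for all $t\ge s$. ∎

## S-2. Proof of Lemma 7

Now $\lambda=0$. Choose $z_1>\sup_{\mathcal C}\Phi$, and put

$$D=\frac{F\circ\Phi}{|F'(-\infty)|\sqrt v},\qquad\kappa=\mathcal L_{\phi_{X,0}}D.$$

Since $F'(z)=F'(-\infty)+O(e^z)$, the function $D$ has the stated form. By (S.1) and (S.2), $0\le\kappa\le C(|x|\wedge1)$, and $\kappa\ge c$ on a neighbourhood of $\mathcal C$. By Itô's formula $\beta^T$ is a martingale.

*Part (a).* Let $f$ be a smooth function of the direction, and solve $\bar{\mathcal L}_{\phi_{X,0}}\chi=f-\nu(f)$. The function $\chi_1=\psi(\log|\cdot|)\chi$ is bounded, and so is $\sigma^\top\nabla\chi_1$. Also $\mathcal L_{\phi_{X,0}}\chi_1-f+\nu(f)$ is localized. Itô's formula and Lemma 5(a) therefore give

$$T^{-1}\int_0^{tT}f(X)\,ds\to t\,\nu(f)\quad\text{in }L^1,$$

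uniformly over bounded sets of starting points. Adding a localized function to $f$ does not change the limit.

The covariation densities of $(\beta^T,S_X(\cdot\,T)/\sqrt T)$ are $\nabla D^\top a\nabla D$, $-b_X^\top\nabla D$ and $b_X^\top a^{-1}b_X$. Each is a smooth function of the direction plus a localized function. Their averages are $1$, $\gamma$ and $V$, by Section 2.2. Also $b_Y^2-b_Y(0)^2$ is localized. This proves the claim about $\langle S\rangle$. The martingale functional central limit theorem gives $(\beta^T,N^T,B^T)\Rightarrow(\beta,N,B)$.

Since $R^T\ge0$ and $M^T$ increases, $M_t^T\ge(\max_{s\le t}\beta_s^T-R_0^T)^+$. On the set where $R^T>\varepsilon$, the process $M^T$ gains at most $C\sqrt Te^{-c\varepsilon\sqrt T}$. Considering the last time before $t$ at which $R^T\le\varepsilon$, if there is one, we get

$$M_t^T\le(\max_{s\le t}\beta_s^T-R_0^T)^++\varepsilon+o(1).$$

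The continuous mapping theorem completes (a).

*Part (b).* By (S.7), $C\int_0^t1_{\mathcal C}(X)\ge-\mathsf n_t-H(\zeta_0)$. Off $\mathcal C$ we have $d\langle\mathsf n\rangle_t\ge c\,dt$. Writing $\mathsf n$ as a time-changed Brownian motion shows that $\int_0^\infty1_{\mathcal C}(X)=\infty$ almost surely, from every starting point. It also gives

$$\limsup_TP\Big(\int_0^T1_{\mathcal C}(X)\le\varepsilon\sqrt T\Big)\le C\varepsilon,\tag{S.8}$$

because on this event $\langle\mathsf n\rangle_T\ge cT/2$ while $\min_{t\le T}\mathsf n_t\ge-C\varepsilon\sqrt T-C$.

So $X$ is a recurrent elliptic diffusion on the connected set $E$. By the ratio ergodic theorem (Khasminskii, 1960), it has an invariant measure $\mathfrak m$ with $0<\mathfrak m(\mathcal C)<\infty$, and for $f\in L^1(\mathfrak m)$,

$$\int_0^tf(X)\Big/\int_0^t1_{\mathcal C}(X)\to\mathfrak m(f)/\mathfrak m(\mathcal C)\quad\text{almost surely}.$$

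By truncation this extends to all $f\ge0$. Lemma 5(a) and (S.8) then show that localized functions are $\mathfrak m$-integrable.

Put $c_f=\mathfrak m(f)/\mathfrak m(\kappa)$. For each $\varepsilon>0$ there is a finite random $C_\varepsilon$ with

$$\Big|\int_0^t(f-c_f\kappa)(X)\Big|\le\varepsilon\int_0^t\kappa(X)+C_\varepsilon\qquad\text{for all }t.$$

Tightness of $M_1^T$ proves (b).

*Part (c).* We have $\inf_{x\in\mathcal C}E_x\int_0^\ell\kappa(X)\ge c\sqrt\ell$ for all $\ell\ge1$. For large $\ell$ this follows from (a) and Fatou's lemma. For bounded $\ell$ it follows from the positivity of $\kappa$ near $\mathcal C$. The strong Markov property gives

$$c\sqrt\ell\;P\big(X\text{ visits }\mathcal C\text{ in }[i\ell,(i+1)\ell]\big)\le E\int_{i\ell}^{(i+2)\ell}\kappa(X)\,dt.$$

Sum over $i$ and use Lemma 5(a). ∎

## S-3. Proof of Lemma 8

Suppose first that $\Phi(x)=\Phi(x')\le0$. Then $|x'|/|x|$ is bounded above and below. On any fixed annulus, the rescaled process $X/|x|$ has uniformly bounded and uniformly elliptic coefficients. The parabolic Harnack inequality (Krylov and Safonov, 1981) gives a constant $p_0>0$ such that the transition kernels satisfy

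$$P_1(x,\cdot)\ge p_0P_{1/2}(x,\cdot),\qquad P_1(x',\cdot)\ge p_0P_{1/2}(x,\cdot).$$

Two solutions started at such points can thus be made to agree at time one with probability at least $p_0$.

Couple in rounds. In each round, run the two copies independently until $\Phi(X)=\Phi(X')$, and then use a maximal coupling of their laws one time unit later. If they agree, keep them together. Otherwise begin a new round.

Let $\mathcal U_T=\{D\ge r\sqrt T/2\}$, and consider the time before either copy leaves $\mathcal U_T$. The difference $\Phi(X)-\Phi(X')$ is $o(\sqrt T)$ at the start of the first round, and $O_P(1)$ at the start of each later round. In an independent phase its drift is $O(e^{-c\sqrt T})$ by (S.1), and its quadratic variation grows at rate at least $c$. So, for fixed $k$, the first $k$ rounds take time $o_P(T)$ unless a copy leaves $\mathcal U_T$ first. By Lemma 7(a),

$$\limsup_TP(\tau_T>\varepsilon T)\le(1-p_0)^k+2P\Big(\min_{t\le\varepsilon}R_t\le r/2\ \Big|\ R_0=r\Big).$$

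The right side tends to zero as $k\to\infty$ and $\varepsilon\downarrow0$. The left side is non-increasing in $\varepsilon$, so it vanishes for every $\varepsilon>0$. ∎

## S-4. Proof of Lemma 9

*Part (a).* Let $A$ be the $\ell\times\ell$ matrix with entries $|k-l|^{-1/2}1\{k\ne l\}$. Then $\|A\|_{op}\le4\sqrt\ell$ and $\|A\|_{HS}^2\le C\ell\log\ell$. Also $(A^2)_{kk}\le C\log\ell$, and for $k\ne l$,

$$(A^2)_{kl}\le C\Big(1+\log\frac\ell{|k-l|}\Big)\le C\sqrt\ell\,A_{kl}.$$

Write $\xi=\xi^\circ+\epsilon$ on the block, so that $Q_i=Q_i^\circ+2(A\xi^\circ)^\top\epsilon+\epsilon^\top A\epsilon$. Given $X$, the $\epsilon_k$ are independent, centered and bounded. Hence the conditional mean is $Q_i^\circ$, and the conditional variance is at most

$$C(|A\xi^\circ|^2+\|A\|_{HS}^2)\le C(\sqrt\ell\,Q_i^\circ+\ell\log\ell).$$

If the drift of $Y$ is constant, then $\xi^\circ=0$. The Hanson–Wright inequality for bounded independent centered variables (Rudelson and Vershynin, 2013) gives

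$$P(Q_i>t)\le2\exp\{-c\min(t^2/\|A\|_{HS}^2,\ t/\|A\|_{op})\}.$$

Take $t=\delta\sqrt\ell\log\ell$.

*Part (b).* The set $E$ is connected and $b_Y$ is not constant on it. So from every $x$ there is a continuous path in $E$ along which $d_0\ne0$. By the support theorem (Stroock and Varadhan, 1972), an elliptic diffusion stays near any such path with positive probability. Hence $E_{x,\theta}\xi_0^\circ$ is positive, and it is continuous in $(x,\theta)$.

The function

$$(x,t,\theta)\mapsto E_{x,\theta}\big[1_{\operatorname{int}\mathcal C}(X(t))\,E_{X(t),\theta}\xi_0^\circ\big]$$

is therefore positive and lower semicontinuous on the compact set $\mathcal C\times[1,2]\times\Theta$. Let $c>0$ be a lower bound, and put

$$y_k=\xi^\circ_{k+2}1_{\mathcal C}(X(k+2))-c\int_k^{k+1}1_{\mathcal C}(X)\,dt.$$

Let $(\mathcal F_t)$ be the filtration of $X$. The Markov property gives $E_\theta(y_k\mid\mathcal F_k)\ge0$. So (b) holds with

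$$e=2+\Big|\sum_{s\le k<t}\{y_k-E_\theta(y_k\mid\mathcal F_k)\}\Big|.$$

Splitting $k$ into residue classes modulo 3 writes the sum as three martingales with bounded increments. This gives the bound $C\sqrt T$ on every $L^k$ norm. Under $\theta_0$ the variance of the sum is at most $C\sum_kE|y_k|\le C\sqrt T$, by (5.2) and Lemma 5(a).

*Part (c).* Write $\omega_i=\omega(I_i)$. Since $\omega_i^2\le\sqrt\ell\,Q_i^\circ+\omega_i$, we have $\omega_i\le C(Q_i^\circ+\sqrt\ell)$.

Let $J=1+\lfloor\log_2\ell\rfloor$. For $0\le j<J$, let $\mathcal D_j$ be the partition of the non-negative integers into dyadic cells of length $2^j$. Let $N_{ij}$ be the number of cells $\Delta\in\mathcal D_j$ with $\omega(\Delta\cap I_i)>0$.

Distinct $k,l$ share a cell only if $2^j>|k-l|$. The sum of $2^{-j/2}$ over these $j$ is at most $C|k-l|^{-1/2}$. Therefore

$$\sum_{j<J}2^{-j/2}\sum_{\Delta\in\mathcal D_j}\omega(\Delta\cap I_i)^2\le C(Q_i^\circ+\omega_i)\le C(Q_i^\circ+\sqrt\ell).$$

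If $\omega_i>0$, two applications of the Cauchy–Schwarz inequality bound the left side below by

$$\omega_i^2\sum_{j<J}\frac1{2^{j/2}N_{ij}}\ge\frac{\omega_i^2J^2}{\sum_{j<J}2^{j/2}N_{ij}}.$$

Call block $i$ weak if $Q_i^\circ\le\delta\sqrt\ell\log\ell$. Since $\delta\log\ell\ge1$, every weak block satisfies

$$\omega_i^2\le C\delta\sqrt\ell\,J^{-1}\sum_{j<J}2^{j/2}N_{ij}.$$

Each dyadic cell meets at most two blocks. Lemma 7(c) thus gives $E\sum_iN_{ij}\le C\sqrt{T/2^j}$, and so

$$E\sum_{i\text{ weak}}\omega_i^2\le C\delta\sqrt{\ell T}.$$

Lemma 7(c) also gives $E\#\{i:\omega_i>0\}\le C\sqrt{T/\ell}$. A final application of the Cauchy–Schwarz inequality yields $E\sum_{i\text{ weak}}\omega_i\le C\sqrt{\delta T}$. ∎
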